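# Barrier Pairs for Uncertain Linear Output Feedback Systems by One Row Operation

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Tanaka showed that two matrix inequalities suffice for the existence of a barrier function and a dynamic output feedback controller that keeps its unit sub-level set invariant. Their plant is linear and single-input single-output, with bounded parameter uncertainty and a bounded disturbance. We give a shorter proof under the same hypotheses. First, we read the blocks of the inequalities as the coefficients of one differential equation. Its first block row is the plant, and one row operation turns its second block row into a controller. Then, we evaluate the larger inequality at one vector and find that the barrier function decreases outside the prescribed residual set. The proof needs no completion or inversion of a Lyapunov matrix and no transformation of a matrix inequality. We also prove the accompanying state and input limits and, for constant parameters and zero initial plant and filter states, the computable upper bound on the barrier function.

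## I. Introduction

A barrier pair [1] certifies safety by means of a function and a controller. The controller keeps a sub-level set of the function invariant, and the state and input limits hold on that set. He and Tanaka [2] constructed such pairs for uncertain linear plants whose state is not measured. Their main theorem [2, Proposition 1] derives invariance from two conditions that are linear matrix inequalities (LMIs) once some scalar multipliers are fixed.

The proof in [2] follows the scheme of Scherer, Gahinet, and Chilali [3]. It first derives an inequality in the closed-loop matrices and a Lyapunov matrix $P$. Two congruence transformations, a Schur complement, and a nonlinear substitution then convert it into the synthesis inequality. To reverse these steps, one factors a matrix, shown to be nonsingular by another Schur complement, and recovers $P$ from prescribed blocks of $P$ and $P^{-1}$.

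Parts of this route can be shortened. The multivariable sequel [4] uses one congruence in place of two. The factorization can be avoided by fixing the structure of $P$, as Masubuchi, Ohara, and Suda do [5]; see [6, Sec. 3.3] for a related normalization. These versions still start from a closed-loop inequality and check that a substitution carries it into the synthesis inequality.

In this paper, we use the synthesis inequality as it stands and read the closed loop from it. The paper has three parts.

1. In Sec. III, we prove the theorem of [2] by one row operation and one evaluation of a quadratic form. The row operation produces the controller and also shows that it is well defined. The substitution of [3] comes out as a consequence.
2. In Sec. IV, we prove the two estimation results of [2] for our barrier function. This part follows [2] and [7] closely and is included for completeness.
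3. In Sec. V, we carry out the construction on an example that can be checked by hand.

Our contribution is the argument in Sec. III. The controller is the known one, and our coordinates are implicit in the congruence of [3]. Controllers in descriptor form appear in $H_\infty$ theory [8], and Trentelman and Willems [9] approach synthesis by first constructing the controlled behavior. Reading an LMI with multipliers as a dissipation inequality is standard [10]. Our proofs do not rely on any theorem from these works.

**Notation.** We write $(a,b)$ for the column vector that stacks $a$ on $b$. We set $\mathsf{He}\{M\}\triangleq M+M^{\mathsf T}$, and $\|x\|_P\triangleq\sqrt{x^{\mathsf T}Px}$ for $P\succ0$. A block marked $\star$ is determined by symmetry.

## II. Preliminaries

This section recalls the setting of [2] and states the problem.

### A. State Model

The plant $\Sigma_p$ has state $x_p\in\mathbb R^n$, scalar input $u$, and scalar output $y$:

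$$
\dot x_p=A_0x_p+b_yy+b_uu,\qquad y=c_0x_p+w. \tag{1}
$$

Here $A_0$ has ones on its first subdiagonal and zeros elsewhere, and $c_0=[0\ \cdots\ 0\ 1]$. The disturbance satisfies $|w|\le\bar w$ for a given $\bar w>0$. The uncertain parameters are

$$
b_y=\bar b_y+\sum_{i=1}^{n_p}\delta_i\theta_i^y\tilde b_i,\qquad
b_u=\bar b_u+\sum_{i=1}^{n_p}\delta_i\theta_i^u\tilde b_i,\qquad |\delta_i|\le1, \tag{2}
$$

where the vectors $\bar b_y,\bar b_u,\tilde b_i$ and the scalars $\theta_i^y,\theta_i^u$ are known.

Let $\hat A_p\triangleq A_0+\bar b_yc_0$ and $\tilde b_p\triangleq[\tilde b_1\ \cdots\ \tilde b_{n_p}]$. Let $\Theta_y$ and $\Theta_u$ be the row vectors with entries $\theta_i^y$ and $\theta_i^u$. Substituting (2) into (1) gives

$$
\dot x_p=\hat A_px_p+\bar b_uu+\bar b_yw+\tilde b_pp, \tag{3}
$$

where

$$
q\triangleq\Theta_y^{\mathsf T}y+\Theta_u^{\mathsf T}u,\qquad p_i\triangleq\delta_iq_i. \tag{4}
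$$

In particular, $p_i^2\le q_i^2$ for every $i$.

The controller $\Sigma_k$ has state $x_k\in\mathbb R^n$ and the form

$$
\dot x_k=A_kx_k+b_ky,\qquad u=c_kx_k. \tag{5}
$$

The closed-loop state is $x_{\mathsf{CL}}\triangleq(x_p,x_k)$.

### B. Barrier Pairs

Fix a residual level $\varepsilon>0$, an input bound $\bar u>0$, and the constraint sets

$$
\mathcal X_s\triangleq\{x_p:|f_i^{\mathsf T}x_p|\le1,\ i=1,\dots,n_f\},\qquad
\mathcal U\triangleq\{u:|u|\le\bar u\}.
$$

**Definition 1** ([1], [2]). A function $\mathbf B$ of $x_{\mathsf{CL}}$ and a controller $\Sigma_k$ form a *barrier pair* if the closed loop has the following properties for all admissible $w$ and $\delta$:

- (a) $\dot{\mathbf B}<0$ whenever $\varepsilon\le\mathbf B\le1$;
- (b) $x_p\in\mathcal X_s$ and $u\in\mathcal U$ whenever $\mathbf B\le1$.

### C. Problem Statement

**Problem 1.** Given any solution of the matrix inequalities of [2], construct a barrier pair with $\mathbf B=\|x_{\mathsf{CL}}\|_P$. For constant $\delta$ and $x_p(0)=0$, also bound $\mathbf B$ from above without measuring $x_p$.

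## III. Barrier Pair Synthesis

We first prove the main theorem, which concerns condition (a). We then treat condition (b) and write out the resulting pair.

### A. LMIs for Invariance Property

The variables are symmetric matrices $X,Y\in\mathbb R^{n\times n}$, matrices $E\in\mathbb R^{n\times n}$, $F\in\mathbb R^{n\times1}$, $G\in\mathbb R^{1\times n}$, and scalars $\mu_w,\mu_1,\dots,\mu_{n_p}\ge0$. The inequalities are built from the blocks

$$
R\triangleq\begin{bmatrix}Y&I\\ I&X\end{bmatrix},\qquad
N\triangleq\begin{bmatrix}\hat A_pY+\bar b_uG&\hat A_p\\ E&X\hat A_p+Fc_0\end{bmatrix},\qquad
H_B\triangleq\begin{bmatrix}\bar b_y&\tilde b_p\\ F+X\bar b_y&X\tilde b_p\end{bmatrix},
$$

$$
H_C\triangleq\begin{bmatrix}\Theta_u^{\mathsf T}G+\Theta_y^{\mathsf T}c_0Y&\ \Theta_y^{\mathsf T}c_0\end{bmatrix},\qquad
D_{wp}\triangleq\begin{bmatrix}\Theta_y^{\mathsf T}&0\end{bmatrix},
$$

together with $M_p\triangleq\mathsf{diag}(\mu_1,\dots,\mu_{n_p})$ and $M_{wp}\triangleq\mathsf{diag}(\mu_w,M_p)$.

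**Proposition 1** ([2, Proposition 1]). *Suppose that $|w|\le\bar w$, that $R\succ0$, and that*

$$
\begin{bmatrix}
\mathsf{He}\{N\}+\mu_w\frac{\bar w^2}{\varepsilon^2}R&\star&\star\\
H_B^{\mathsf T}&-M_{wp}&\star\\
M_pH_C&M_pD_{wp}&-M_p
\end{bmatrix}\prec0. \tag{6}
$$

*Then there are a matrix $P\succ0$ and a controller $\Sigma_k$ of the form (5) such that $\mathbf B=\|x_{\mathsf{CL}}\|_P$ and $\Sigma_k$ satisfy condition (a).*

*Proof.* Set

$$
u=Gx_k,\qquad \eta\triangleq x_p-Yx_k,\qquad \xi\triangleq(x_k,\eta),\qquad \mathbf B\triangleq\|\xi\|_R. \tag{7}
$$

The linear map $x_{\mathsf{CL}}\mapsto\xi$ is invertible, so $\mathbf B=\|x_{\mathsf{CL}}\|_P$ for some $P\succ0$.

First, we choose the controller so that the closed loop is

$$
R\dot\xi=N\xi+H_B\begin{bmatrix}w\\ p\end{bmatrix}. \tag{8}
$$

Since $x_p=Yx_k+\eta$, the first block row of (8) is the plant equation (3). Since $c_0\eta+w=y-c_0Yx_k$, the second block row minus $X$ times the first is

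$$
(I-XY)\dot x_k=(E-X\hat A_pY-X\bar b_uG)x_k+F(y-c_0Yx_k). \tag{9}
$$

This row operation takes the nonsingular matrix $R$ to $\left[\begin{smallmatrix}Y&I\\ I-XY&0\end{smallmatrix}\right]$, so $I-XY$ is nonsingular. Hence (9), with $u=Gx_k$, is a controller of the form (5). The row operation is reversible, so the closed loop with this controller is (8).

Next, we evaluate the quadratic form of (6) at $(\xi,w,p,q)$. By (8), the terms containing $N$ and $H_B$ sum to $2\xi^{\mathsf T}R\dot\xi=\frac{d}{dt}\mathbf B^2$. By (4) and (7), $H_C\xi+D_{wp}\left[\begin{smallmatrix}w\\ p\end{smallmatrix}\right]=q$, so the last block row and column contribute $2q^{\mathsf T}M_pq-q^{\mathsf T}M_pq$. Thus, for $\xi\ne0$,

$$
\frac{d}{dt}\mathbf B^2+\mu_w\Big(\frac{\bar w^2}{\varepsilon^2}\mathbf B^2-w^2\Big)+\sum_{i=1}^{n_p}\mu_i(q_i^2-p_i^2)<0. \tag{10}
$$

If $\mathbf B\ge\varepsilon$, the second and third terms are nonnegative, and therefore $\dot{\mathbf B}<0$. ∎

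### B. LMIs for State and Input Limits

The remaining constraints of [2] can also be used as they stand.

**Proposition 2.** *In addition to the hypotheses of Proposition 1, suppose that*

$$
f_i^{\mathsf T}Yf_i\le1\quad(i=1,\dots,n_f),\qquad
\begin{bmatrix}Y&\star&\star\\ I&X&\star\\ G&0&\bar u^2\end{bmatrix}\succeq0. \tag{11}
$$

*Then (7) and (9) define a barrier pair.*

*Proof.* The first block of $R\xi$ is $x_p$. The Cauchy–Schwarz inequality therefore gives

$$
|f_i^{\mathsf T}x_p|=|(f_i,0)^{\mathsf T}R\xi|\le\sqrt{f_i^{\mathsf T}Yf_i}\;\mathbf B\le\mathbf B.
$$

The quadratic form of the matrix in (11), evaluated at $(\xi,-u/\bar u^2)$, equals $\mathbf B^2-u^2/\bar u^2$. Hence $|u|\le\bar u\,\mathbf B$. These two bounds give condition (b). ∎

### C. Barrier Pair Construction

Solving (9) for $\dot x_k$ and expanding $\|\xi\|_R^2$ gives

$$
A_k=(I-XY)^{-1}(E-Fc_0Y-X\bar b_uG-X\hat A_pY),
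$$

$$
b_k=(I-XY)^{-1}F,\qquad c_k=G,\qquad
P=\begin{bmatrix}X&I-XY\\ I-YX&YXY-Y\end{bmatrix}.
$$

We now identify this pair with the one in [2]. There, the first block rows of $P$ and $P^{-1}$ are $[X\ \ V]$ and $[Y\ \ W]$, and the controller is specified by

$$
E=VA_kW^{\mathsf T}+Fc_0Y+X\bar b_uG+X\hat A_pY,\qquad F=Vb_k,\qquad G=c_kW^{\mathsf T}. \tag{12}
$$

Our matrix satisfies $P\left[\begin{smallmatrix}Y\\ I\end{smallmatrix}\right]=\left[\begin{smallmatrix}I\\ 0\end{smallmatrix}\right]$. It therefore has this form with $V=I-XY$ and $W=I$, and (12) holds.

For any other factorization $I-XY=VW^{\mathsf T}$ into square matrices, take $W^{\mathsf T}x_k$ as the controller state. The upper right blocks of $P$ and $P^{-1}$ become $V$ and $W$. The controller matrices become $W^{\mathsf T}A_kW^{-\mathsf T}$, $W^{\mathsf T}b_k$, and $c_kW^{-\mathsf T}$, which again satisfy (12). We thus recover every realization allowed in [2].

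## IV. Robust Fault Detection

In this section, we bound $\mathbf B$ using measured signals. The vector $\delta$ is constant, and $u$ is any locally integrable input, not necessarily the output of $\Sigma_k$.

### A. Identifier-Based Estimator

Choose $b_z\in\mathbb R^n$ and let $A_z\triangleq A_0-b_zc_0$. Morse's estimator [7] consists of the filters

$$
\dot z_y=A_z^{\mathsf T}z_y+c_0^{\mathsf T}y,\qquad \dot z_u=A_z^{\mathsf T}z_u+c_0^{\mathsf T}u. \tag{13}
$$

Let $\mathcal C(v)\triangleq[v\ \ A_z^{\mathsf T}v\ \cdots\ (A_z^{\mathsf T})^{n-1}v]$. The matrix $\mathcal C_0\triangleq\mathcal C(c_0^{\mathsf T})$ is nonsingular, because $(A_0,c_0)$ is observable and output injection preserves observability. Define

$$
E_y\triangleq\mathcal C(z_y)\mathcal C_0^{-1},\qquad E_u\triangleq\mathcal C(z_u)\mathcal C_0^{-1},\qquad
\hat x_p(\delta)\triangleq E_y^{\mathsf T}(b_y+b_z)+E_u^{\mathsf T}b_u.
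$$

By (2), $\hat x_p(\delta)$ is affine in $\delta$.

**Lemma 1** ([2, Lemma 1]). *The error $e\triangleq x_p-\hat x_p(\delta)$ satisfies $\dot e=A_ze-b_zw$.*

*Proof.* The columns of $\mathcal C_0$ form a basis, so $z_y(0)=K_0c_0^{\mathsf T}$ for some polynomial $K_0$ in $A_z^{\mathsf T}$. Let $K$ solve $\dot K=A_z^{\mathsf T}K+yI$ with $K(0)=K_0$. By variation of constants, $K$ commutes with $A_z^{\mathsf T}$. By uniqueness in (13), $z_y=Kc_0^{\mathsf T}$. Hence $\mathcal C(z_y)=K\mathcal C_0$, so $E_y=K$ and $\dot E_y^{\mathsf T}=A_zE_y^{\mathsf T}+yI$. The same argument applies to $E_u$, and so

$$
\dot{\hat x}_p=A_z\hat x_p+(b_y+b_z)y+b_uu.
$$

Subtract this from (1), written as $\dot x_p=A_zx_p+(b_y+b_z)y+b_uu-b_zw$. ∎

### B. Barrier Function Estimation

**Proposition 3** ([2, Proposition 2]). *Let $\mathbf B$ be given by (7) with $R\succ0$. Suppose that $\delta$ is constant, $|w|\le\bar w$, and $x_p(0)=z_y(0)=z_u(0)=0$. If $r_e>0$ and $\mu_e\ge0$ satisfy*

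$$
\begin{bmatrix}\mathsf{He}\{XA_z\}+\mu_eX&\star\\ -b_z^{\mathsf T}X&-\mu_er_e^2/\bar w^2\end{bmatrix}\prec0, \tag{14}
$$

*then, for all $t\ge0$,*

$$
\mathbf B(x_p,x_k)\le\max_{\bar\delta\in\{-1,1\}^{n_p}}\mathbf B(\hat x_p(\bar\delta),x_k)+r_e.
$$

*Proof.* Put $h\triangleq\|e\|_X^2-r_e^2$. Evaluating (14) at $(e,w)$ and using Lemma 1 gives $\dot h+\mu_eh\le0$. Since $h(0)<0$, we have $\|e\|_X\le r_e$ for all $t\ge0$.

By (7), $\mathbf B(e,0)=\|e\|_X$. The triangle inequality then gives $\mathbf B(x_p,x_k)\le\mathbf B(\hat x_p(\delta),x_k)+r_e$. For fixed filter and controller states, the right side is convex in $\delta$, so its maximum over $[-1,1]^{n_p}$ is attained at a vertex. ∎

## V. Example

### A. System Model

Consider the scalar plant

$$
\dot x_p=\tfrac14\delta y+u,\qquad y=x_p+w,
$$

which is unstable in open loop when $\delta>0$. Here $\hat A_p=\bar b_y=\Theta_u=0$, $\bar b_u=\tilde b_p=1$, and $\Theta_y=\frac14$. We take $\bar w=0.05$ and $\varepsilon=0.5$, with limits $|x_p|\le1$ and $|u|\le3$.

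### B. Safety Control

Choose $X=2$, $Y=1$, $E=-1$, $F=-6$, $G=-2$, $\mu_w=100$, and $\mu_1=4$. The matrix in (6) is

$$
\begin{bmatrix}
-3&0&0&1&1\\
0&-10&-6&2&1\\
0&-6&-100&0&1\\
1&2&0&-4&0\\
1&1&1&0&-4
\end{bmatrix},
$$

which is negative definite by strict diagonal dominance. All three leading principal minors of the matrix in (11) equal $1$, so $R\succ0$ and (11) holds.

The two rows of (8) are

$$
\dot x_k+\dot\eta=-2x_k+p,\qquad \dot x_k+2\dot\eta=-x_k-6(\eta+w)+2p.
$$

Subtracting twice the first from the second removes both $\dot\eta$ and $p$. With $\eta+w=y-x_k$, we obtain the barrier pair

$$
\dot x_k=-9x_k+6y,\qquad u=-2x_k,\qquad \mathbf B=\sqrt{x_p^2+(x_p-x_k)^2}.
$$

## VI. Discussion

The proof of Proposition 1 rests on one cancellation. When $X$ times the first row of (8) is subtracted from the second, the unmeasured signals survive only in the combination $c_0\eta+w$, which the controller can compute. Equation (8) is therefore realizable by output feedback, and (6) is already a dissipation inequality for it.

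The last step of the proof is the usual multiplier argument, written for a single vector. The saving comes before that step. We never form a second matrix inequality in the closed-loop matrices and $P$, so we have no equivalence between two inequalities to establish. This removes the inverse $P^{-1}$, the factorization of $I-XY$, the completion of $P$, and the block products that verify (12).

Finally, (10) holds pointwise and uses the uncertainty only through $p_i^2\le q_i^2$ in the final sign argument. Propositions 1 and 2 therefore also apply when $\delta$ depends on time or on the state. Sec. IV does need $\delta$ to be constant, since Lemma 1 differentiates $\hat x_p(\delta)$.
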